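# HOW MANY TASKS A MODEL CAN HOLD: AN ENTROPY POWER LAW FOR MEMORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Memorizing a pool of pretraining tasks meets two limits: how many tasks a context can tell apart, and how many the weights can hold. The first is fixed by the mutual information between task and context. We determine the second, for the best model with a given number of bits, in high-dimensional Gaussian mean estimation and long-context linear regression. The key is a new entropy power inequality. Conditionally on *any* summary of $K$ independent points in $\mathbb R^d$, Gaussian noise adds at least $K^{2/d}$ times its own entropy power, until the summary has been erased. It follows that no way of sharing weights among tasks beats a table of separately quantized tasks. We obtain the exact trade-off between storage and loss, and the number of bits at which memorizing starts to pay, with its leading constant. When the pool does not fit, every optimal model stores a computable number of tasks at one precision and gains nothing, to leading order, on the rest.

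## 1 INTRODUCTION

A model pretrained on a finite pool of tasks has two ways to predict. It can infer each task from its context, or it can recognize the task as one it has stored (Raventós et al., 2023). Anonymous (2026) price the difference with the *learning toll* $\Lambda$, the mutual information between a task and its context. A perfect memory of $K$ tasks saves about $\Lambda-\ln K$ nats per context, so memorizing stops paying near $K=e^\Lambda$. Their trained models often stop earlier, at a number of tasks the model "holds", and they leave open what fixes that number. This raises two questions about any model with finite weights. *(1) How much loss can $B$ nats of weights save by memorizing $K$ tasks?* And *(2) when the pool does not fit, what does the best model keep?*

Storage and error are understood when a stored item is queried exactly (Carter et al., 1978; Guo & Li, 2026). A context, however, is only a noisy view of its task. For noisy queries, exact trade-offs are known when each item is compressed separately (Westover & O'Sullivan, 2008; Tuncel, 2009). The weights of a network obey no such restriction, since every weight may depend on every task. The bound available for arbitrary weights is the information bottleneck (Chechik et al., 2005). It ignores that the tasks compete for one space of contexts, and we show that it can be too large by any factor.

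The missing ingredient is geometric. Weights that store a pool mark out a small region of task space that contains it. They are useful for as long as noise has not spread that region over the whole space. A union of $K$ balls spreads at a known rate. A single ball of the same volume spreads much more slowly, but it cannot contain $K$ random points. The difficulty is to rule out every shape in between.

We prove that none of them spreads more slowly than the $K$ balls. This is a $K$-fold entropy power inequality, and it requires no particular form of the prior or of the encoding (§3). It answers both questions (§4). For long contexts, a task with $d$ parameters on which the model spends $C$ nats saves $G$ nats, where

$$e^{-2G/d}=e^{-2C/d}+e^{-2(\Lambda-\ln K)/d},$$

provided this $G$ is positive. A model that is short of weights should pick the $C$ that maximizes $G/C$ and store only $B/C$ tasks.

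## 2 From weights to a noisy memory

**Tasks, pools and weights.** A pool $\mathcal K=(\theta_1,\dots,\theta_K)$ is drawn i.i.d. from a prior $\pi$ on $\mathbb R^d$. The *weights* $W$ are any function of the pool, possibly randomized. A fresh context is generated from a task $\theta$ chosen uniformly from the pool. If $W$ takes at most $e^B$ values, independence of the tasks gives

$$I(W;\theta)\le\frac1K\sum_kI(W;\theta_k)\le\frac{I(W;\mathcal K)}K\le\frac BK.\tag{1}$$

**The saving of a model.** A model assigns a density $q_W$ to the context $X$. The ideal in-context learner, which knows only $\pi$, assigns the marginal density $M$. The *saving* is the difference of their cumulative losses,

$$\mathbb E\ln\frac{q_W(X)}{M(X)}\le I(W;X),\tag{2}$$

with equality when $q_W$ is the conditional law of $X$ given $W$. Let $S(K,B)$ be the supremum of the saving over weights with at most $e^B$ values.

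**Contexts as noise.** In mean estimation, a context consists of $T$ draws from $\mathcal N(\theta,\sigma^2I)$, and their average is sufficient. After rescaling, the context is therefore $Y_1$, where $Y_t=\theta+Z_t$ and $Z$ is a standard Brownian motion. Write $M_t$ for the density of $Y_t$ and $\rho_t$ for its density given $W$.

**Store, gain and width.** Put $\omega(v)=(2\pi ev)^{d/2}$, the volume of a ball of radius $\sqrt{vd}$ up to a polynomial factor. Define random variables $c$, $g_t$, $V_t$ and $\bar V_t$ by

$$c=\frac1d\ln\frac{\rho_0(\theta)}{M_0(\theta)},\qquad g_t=\frac1d\ln\frac{\rho_t(Y_t)}{M_t(Y_t)},\qquad \rho_t(Y_t)=\frac1{K\omega(V_t)},\qquad M_t(Y_t)=\frac1{K\omega(\bar V_t)}.\tag{3}$$

The *store* $c$ is what the weights know about this task, per parameter. The *gain* $g_t$ is the part of it that survives the noise. The *width* $V_t$ is the variance that $K$ well-separated Gaussians would need in order to produce the density $\rho_t(Y_t)$. Note that $V_t=\bar V_te^{-2g_t}$.

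Throughout, $d\to\infty$. A quantity is *negligible* if it is $O(d^{-a})$ for every $a$, and an event is *rare* if its probability is negligible.

## 3 An entropy power inequality bounds every memory of a pool

If $\rho_0$ is a mixture of $K$ separated Gaussians, noise of variance $t$ adds $t$ to the width, until the Gaussians merge and the gain is gone. No other memory resists noise better.

**Theorem 1** ($K$-fold entropy power inequality)**.** *Fix $t,\varepsilon,H>0$. Let $\pi$ have a density and satisfy $\mathbb E|\theta|\le e^d$. Let $K\ge1$, and let $W$ be any weights with $I(W;\theta)<\infty$. Then, outside a rare event,*

$$V_t\ \ge\ \min\{V_0+t,\ \bar V_t,\ H\}-\varepsilon,\tag{4}$$

*uniformly in $\pi$, $K$ and $W$.*

The arbitrary constant $H$ only makes the error uniform. The pointwise entropy power of $Y_t$ given $W$ is $K^{2/d}V_t$. The inequality of Shannon (1948) and Stam (1959) says that noise raises entropy power by at least $t$. Theorem 1 replaces $t$ by $K^{2/d}t$ for as long as any gain remains.

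### 3.1 A set that grows slowly has a simple part

The proof rests on a statement about arbitrary sets. Write $|A|$ for volume and $A^{+r}$ for the set of points within distance $r$ of $A$.

**Proposition 1** (Simple parts)**.** *For all $w,\tau,\kappa>0$ and all large $d$ there is a collection $\mathcal Q$ of $\exp(d^{O(1)})$ measurable subsets of $\mathbb R^d$, each of finite volume, with the following property. Let $A\subset\{|y|\le e^{2d}\}$ have positive volume and satisfy*

$$|A^{+\tau\sqrt d}|\le e^{\tau d/\sqrt w}\,|A|.$$

*Then some $Q\in\mathcal Q$ satisfies*

$$|Q\cap A^{+2\tau\sqrt d}|\ \ge\ e^{-\kappa d}\max\{|Q|,\ \omega(w)\}.$$

For small $\tau$, the hypothesis says that $A$ grows no faster than a ball of radius $\sqrt{wd}$. The set $A$ need not contain such a ball. The conclusion is that its neighbourhood fills, up to a factor $e^{\kappa d}$, a set as large as that ball which can be described in polynomially many bits.

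A random pool is spread evenly over so small a collection. No member of $\mathcal Q$ contains more than twice its expected number of tasks plus $d^{O(1)}$. A memory whose width grew too slowly would, by Proposition 1, put far more mass than this on one of them. Complete proofs are in Appendix A.

## 4 The inequality fixes how many tasks a model holds

Let $\pi=\mathcal N(0,sI)$ in the rescaled units. A standard Gaussian prior on the original mean gives $s=T/\sigma^2$. The learning toll is $\Lambda=\frac d2\ln(1+s)$. We work in the regime

$$\frac{\Lambda-\ln K}{d}\to\delta\in(0,\infty),\qquad \frac{s}{1+s}\to\varrho\in(1-e^{-2\delta},1],\qquad s\le e^d.\tag{5}$$

Here $\delta$ is what a perfect memory saves per parameter. The lower bound on $\varrho$ says that $K$ is at least exponential in $d$, and $\varrho=1$ is the case of long contexts. Define

$$\Gamma(c)=-\tfrac12\ln\big(\varrho e^{-2c}+e^{-2\delta}\big).$$

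This function is increasing and strictly concave, and it vanishes at $c_0=\frac12\ln\frac{\varrho}{1-e^{-2\delta}}>0$. Let $c_*$ be the unique maximizer of $\Gamma(c)/c$ on $c>0$, and call the maximum $\beta$ the *exchange rate*. Solving $\Gamma'(c_*)=\beta=\Gamma(c_*)/c_*$ shows that $\beta$ is the unique root in $(0,\varrho)$ of the first equation below:

$$2\delta=\frac{\beta}{1-\beta}\ln\frac\varrho\beta-\ln(1-\beta),\qquad c_*=\frac{\ln(\varrho/\beta)}{2(1-\beta)}.\tag{6}$$

**Theorem 2** (Storage law)**.** *In the regime (5), for any budget with $b=B/(Kd)\ge d^{-2}$,*

$$S(K,B)=(1+o(1))\,d\,\hat\Gamma(b),\qquad \hat\Gamma(b)=\begin{cases}\beta b,&b\le c_*,\\ \Gamma(b),&b\ge c_*.\end{cases}\tag{7}$$

*The upper bound holds for all weights with $I(W;\mathcal K)\le B$. An unordered table of separately quantized tasks attains it.*

For comparison, equation 1 and the classical entropy power inequality bound $S/d$ by $-\frac12\ln(\varrho e^{-2b}+1-\varrho)$. For long contexts this is just $b$, an exchange rate of one. Table 1 gives the true rate, which tends to zero as $\delta\to0$.

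Table 1: **The storage law for long contexts** ($\varrho=1$). The quantities $\delta$, $c_*$ and $c_0$ are in nats per task parameter.

| saving of a perfect memory, $\delta$ | exchange rate, $\beta$ | store per held task, $c_*$ | least useful store, $c_0$ |
|---|---|---|---|
| $\to\infty$ | $\to1$ | $\to1/2$ | $\to0$ |
| 1.625 | 0.9 | 0.527 | 0.020 |
| 0.693 | 0.5 | 0.693 | 0.144 |
| 0.181 | 0.1 | 1.279 | 0.597 |
| 0.028 | 0.01 | 2.326 | 1.450 |

### 4.1 An optimal model keeps some tasks and drops the rest

Say that the weights *hold* a task if its store exceeds $c_0/2$.

**Corollary 1** (Tasks held)**.** *In the regime (5), let $d^{-2}\le b\le c_*$. Consider any model whose weights take at most $e^B$ values and whose saving is $(1-o(1))S(K,B)$. The expected number of tasks it holds is*

$$(1+o(1))\,\frac{B}{c_*d}.$$

*Conditionally on a task being held, its store tends to $c_*$ in probability. The tasks that are not held contribute $o(S)$ to $d\,\mathbb E[(g_1)_+]$.*

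The number of tasks held is therefore forced by optimality, whatever the architecture. It is not a fixed number per bit, because $c_*$ grows without bound as $\delta\to0$.

### 4.2 The weights at which memorizing pays are computable

The error in Theorem 2 is multiplicative, so the theorem resolves savings of a single nat. This is the criterion by which Anonymous (2026) locate the switch from memorizing to learning. We can also say when the weights can tell a pool task from a new one. For a test that sees $W$ and one context, the *advantage* is its probability of accepting a context from the pool minus its probability of accepting one from a new task.

**Corollary 2** (Switch and recognition)**.** *In the regime (5), the least budget that saves a fixed number $c_{\rm pen}>0$ of nats per context is $(1+o(1))\,c_{\rm pen}K/\beta$. For fixed $b>0$, the largest achievable advantage tends to $\min\{1,b/c_0\}$.*

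In particular, a Bloom filter for these random keys whose two error rates tend to zero under noisy queries needs $(c_0+o(1))d$ nats per key, and this many suffice.

### 4.3 The same law governs regression and finite training

**Corollary 3.** *(a) Consider linear regression with $\theta,x\sim\mathcal N(0,I_d)$ and $y=\theta^\top x+\mathcal N(0,\sigma^2)$, with $\sigma$ fixed and toll $\Lambda$. Let $T/d\to\infty$, $T\le e^{d/2}$ and $(\Lambda-\ln K)/d\to\delta\in(0,\infty)$. Then equation 7 holds with $\varrho=1$.*

*(b) In mean estimation, suppose the weights must be computed from $n$ training contexts per task, grouped by task. Then Theorem 2 holds with $s$ replaced throughout by $ns^2/(1+(n+1)s)$. This replaces the toll by $\Lambda(T)+\Lambda(nT)-\Lambda((n+1)T)$.*

## 5 Related work

The switch from memorizing to learning was studied by Raventós et al. (2023) and located by the toll in Anonymous (2026). Gibson et al. (2026) identify a separate capacity threshold in transformers. Allen-Zhu & Li (2024) and Morris et al. (2025) measure how many bits networks store. Lower bounds on the information that an accurate classifier must retain about clustered data appear in Brown et al. (2021), Feldman et al. (2025) and arXiv:2612.50215. Our result is the full storage–loss curve, with its constant, for pools large enough that $\ln K$ enters at leading order.

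The construction that attains the curve combines known ideas. These are separate quantization, as in identification systems (Westover & O'Sullivan, 2008; Tuncel, 2009), and the saving from discarding order (Varshney & Goyal, 2006). The new part is the converse for arbitrary joint encodings. Guo & Li (2026) give the rate–distortion theory of membership testing with exact queries. Filters that accept nearby queries were introduced by Kirsch & Mitzenmacher (2006), and Goswami et al. (2017) bound their size in Hamming space.

Proposition 1 is related to theorems showing that near-extremal measures are close to mixtures of Gaussians or of product measures (Eldan et al., 2020; Austin, 2020). Those theorems are informative when the deficit from extremality is $o(d)$. Here the deficit is $\ln K$, at least of order $d$, and polynomial images of Gaussians serve as the components. The proof uses the regularization of Lasry & Lions (1986). It also uses the stability of Langevin dynamics over bounded times, which Gamarnik et al. (2020) exploit, alongside low-degree polynomials, to prove hardness of optimization.

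## 6 Discussion

**What the inequality supplies.** The toll says when a perfect memory is worth having. Theorem 1 says how quickly a context's noise destroys an imperfect one. Together they give both limits on memorization from the task family, the pool size and the number of bits.

**What remains open.** The law describes the best model with a given number of bits. It bounds trained transformers, but it does not show that gradient descent reaches the bound. It is asymptotic in $d$, and the proof gives no useful rate. We have not treated discrete task families, or regression with $T$ comparable to $d$.

## A Proofs

We write $\varphi_t$ for the $\mathcal N(0,tI)$ density and $h(\cdot)$ for differential entropy.

### A.1 Proof of Proposition 1

We run a diffusion that stays near $A$, show that it fills a large volume, and approximate it by a polynomial in its driving noise. In this subsection, constants depend only on $w,\tau,\kappa$. We use two classical results.

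**Lemma 1** (Lasry & Lions, 1986)**.** *Let $f:\mathbb R^d\to\mathbb R$ be bounded and 1-Lipschitz, and let $a>0$. The function*

$$x\mapsto\sup_z\inf_y\Big[f(y)+\frac{|z-y|^2}{4a}-\frac{|x-z|^2}{2a}\Big]$$

*is 1-Lipschitz, lies within $a$ of $f$, and has a $(1/a)$-Lipschitz gradient.*

**Lemma 2** (Stam, 1959)**.** *A smooth density $p$ on $\mathbb R^d$ with finite variance satisfies $NJ\ge d$, where $N=e^{2h(p)/d}/(2\pi e)$ and $J=\int|\nabla\ln p|^2p$.*

**Step 1: a potential with bounded Hessian.** Put

$$r=\tau\sqrt d,\qquad \xi=\min\{\kappa/13,\ 1/100\},\qquad L=(1+10\xi)\sqrt{d/w}.$$

Apply Lemma 1 to $f=\min\{\operatorname{dist}(\cdot,A),2r\}$ with $a=\xi r/2$, and convolve the result with a smooth probability kernel supported in radius $\xi r/2$. This gives $\tilde f$ with $|\tilde f-f|\le\xi r$ and with bounded derivatives of all orders. The potential $F=-L\tilde f$ satisfies

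$$|\nabla F|\le L,\qquad \|\nabla^2F\|_{\rm op}\le C_1:=\frac{2L}{\xi r},$$

and $C_1$ does not depend on $d$. Let $x_t$ solve $dx_t=\nabla F(x_t)\,dt+\sqrt2\,dZ_t$. We run it until the constant time $t_*=w'\ln(1/\xi)$, where $w'=d/L^2$.

**Step 2: the diffusion stays near $A$.** Start with $x_0$ uniform on $A$. Its density is at most $e^{F+\xi rL}/|A|$. The measure $e^F dx$ is invariant, so the same bound holds at all times.

On the shell $\{(1-\xi)r\le\operatorname{dist}(\cdot,A)\le r\}$ we have $F\le-(1-2\xi)rL$. At each time, the probability of being in the shell is therefore at most

$$\frac{|A^{+r}|}{|A|}\,e^{-(1-3\xi)rL}\le e^{-\xi\tau d/\sqrt w},$$

since $(1-3\xi)(1+10\xi)\ge1+\xi$.

Divide $[0,t_*]$ into a constant number of steps of a length $\epsilon$ with $\epsilon L+2\sqrt{2\epsilon d}\le\xi r$. With probability $1-o(1)$, each step moves the process by at most $\xi r$ and none ends in the shell. On this event $x_{t_*}\in A^{+r}$. From now on, fix a deterministic $x_0\in A$ for which $x_{t_*}\in A^{+r}$ with probability $1-o(1)$.

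**Step 3: the diffusion has large entropy.** Let $p_t$ be the density of $x_t$, with entropy power $N_t$ and Fisher information $J_t$. The drift is smooth with bounded derivatives, so for $t>0$ the Fokker–Planck equation and integration by parts give

$$\frac{d}{dt}h(p_t)=J_t-\int\langle\nabla F,\nabla\ln p_t\rangle\,p_t\ \ge\ J_t-L\sqrt{J_t}.$$

Whenever $N_t<w'$, Lemma 2 gives $J_t\ge d/N_t>L^2$, and hence

$$\dot N_t\ge2\big(1-\sqrt{N_t/w'}\big)\ge1-N_t/w'.$$

It follows that $N_{t_*}\ge w'(1-e^{-t_*/w'})=(1-\xi)w'$.

Let $y=x_{t_*}+\frac\tau2Z'$, with $Z'$ an independent standard Gaussian, and let $\mu$ be the density of $y$. Adding independent noise does not lower entropy, so

$$h(\mu)\ge\ln\omega(w)-11\xi d,\qquad \mu(A^{+2r})=1-o(1).\tag{8}$$

**Step 4: the diffusion is nearly a polynomial.** Let $\varepsilon>0$ be a constant to be chosen in Step 5. By Grönwall's inequality, the Euler scheme with $n$ steps of length $\epsilon'=t_*/n$ approximates $x_{t_*}$ in $L^2$ to within

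$$C_1t_*e^{C_1t_*}\big(\epsilon'L+\sqrt{2\epsilon'd}\big).$$

This is at most $\varepsilon\sqrt d$ for a constant $n$.

The output of the scheme is $\Psi(G)$, where $G$ is a standard Gaussian in $\mathbb R^{nd}$ and $\Psi:\mathbb R^{nd}\to\mathbb R^d$ is Lipschitz with constant $C_2=\sqrt{2t_*}\,e^{C_1t_*}$. The Jacobian of $\Psi$ has rank at most $d$. Truncating the Hermite expansion of $\Psi$ at degree $D$ therefore costs

$$\mathbb E|\Psi-\Psi_{\le D}|^2\le\frac{\mathbb E\|\nabla\Psi\|_{\rm F}^2}{D}\le\frac{C_2^2d}{D},$$

which is at most $\varepsilon^2d$ for a constant $D$.

In the orthonormal Hermite basis, $\Psi_{\le D}$ has $d^{O(1)}$ coefficients, each at most $e^{3d}$ in absolute value. Round them to multiples of $e^{-d}$. The result $P$ belongs to a list of $\exp(d^{O(1)})$ polynomial maps that does not depend on $A$, and $\mathbb E|P(G)-x_{t_*}|^2\le9\varepsilon^2d$.

Let $q_P$ be the density of $P(G)+\frac\tau2Z'$. Convexity of the divergence gives

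$$D_{\rm KL}(\mu\,\|\,q_P)\le18\varepsilon^2d/\tau^2.\tag{9}$$

Let $\mathcal Q$ consist of the sets $\{q_P\ge e^{-j}\}$, for $P$ in the list and integers $|j|\le d^2$.

**Step 5: choosing a level set.** Let $\ell=-\ln\mu(y)$. By Jensen's inequality,

$$0\le\ell-\frac d2\ln\frac{\pi\tau^2}2\le\frac2{\tau^2}\,\mathbb E'|y-x'_{t_*}|^2,$$

where $\mathbb E'$ averages over an independent copy $x'$ of the diffusion. Hence $\mathbb E\ell^2\le C_3d^2$, with $C_3$ independent of $\varepsilon$. Cauchy–Schwarz applied to $\ell-h(\mu)+\xi d$, which has mean $\xi d$, gives

$$\Pr\big(\ell\ge h(\mu)-\xi d\big)\ge p_0:=\xi^2/(C_3+1).$$

The positive part of $\ln(\mu/q_P)(y)$ has mean at most $D_{\rm KL}(\mu\|q_P)+1$. By equation 9 we can choose $\varepsilon$ so that $\Pr(q_P(y)<e^{-\xi d}\mu(y))\le p_0/4$. Also $\Pr(|\ell|>d^2/2)=o(1)$.

Consequently there is an integer $j\ge h(\mu)-\xi d-1$ with $|j|\le d^2/2+1$ for which

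$$R=A^{+2r}\cap\{e^{-j-1}<\mu\le e^{-j}\}\cap\{q_P\ge e^{-\xi d}\mu\}$$

has $\mu(R)\ge p_0/(4d^2)$. Thus $|R|\ge e^jp_0/(4d^2)$.

The set $Q=\{q_P\ge e^{-j-1-\lceil\xi d\rceil}\}$ belongs to $\mathcal Q$, contains $R$, and has volume at most $e^{j+2+\xi d}$. Together with equation 8 this gives $|R|\ge e^{-13\xi d}\max\{|Q|,\omega(w)\}$ for large $d$. □

### A.2 Proof of Theorem 1

We first treat one short step of noise.

**Lemma 3** (One step)**.** *Fix $u,v,\gamma>0$, $\zeta\in(0,1)$ and $0<\alpha\le v\min\{\gamma,\zeta/4\}$. Under the hypotheses of Theorem 1, the event*

$$V_u\ge v,\qquad g_u\ge\gamma,\qquad V_{u+\alpha}\le v+(1-\zeta)\alpha$$

*is rare, uniformly in $\pi$, $K$ and $W$.*

*Proof.* Put $\kappa=\frac18\min\{\gamma,\zeta/4\}$ and $w=v/(1-\zeta/2)$. Choose $\tau>0$ so small that

$$\sqrt{\frac{1-\zeta}v}+\frac\tau{2\alpha}<\frac1{\sqrt w},\qquad \frac{2\tau}{\sqrt v}+\frac{2\tau^2}\alpha<\kappa.\tag{10}$$

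Take $\mathcal Q$ from Proposition 1, and write

$$m=K\omega(v),\qquad m'=K\omega\big(v+(1-\zeta)\alpha\big),\qquad G=\{M_u\le e^{-\gamma d}/m\}.$$

The set $G$ does not depend on the pool. The event $|Y_{u+\alpha}|>e^{2d}$ is rare. Apart from it, the event of the lemma implies

$$Y_u\in A_0:=G\cap\{\rho_u\le1/m\},\qquad Y_{u+\alpha}\in A_1:=\{\rho_{u+\alpha}\ge1/m'\}\cap\{|y|\le e^{2d}\}.$$

Suppose that this has probability at least $2d^{-a}$. We derive a contradiction for large $d$.

**Step 1: the pool is spread evenly over $\mathcal Q$.** Let $\chi_Q(\theta)=\Pr(Y_u\in G,\ Y_{u+\alpha}\in Q\mid\theta)$. It takes values in $[0,1]$, and

$$\mathbb E\chi_Q=\int_Q(M_u\mathbf 1_G)*\varphi_\alpha\le e^{-\gamma d}|Q|/m.$$

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp\sum_k(\chi_Q(\theta_k)-2\mathbb E\chi_Q)\le1$. Therefore

$$\mathbb E\max_{Q\in\mathcal Q}\Big(\frac1K\sum_k\chi_Q(\theta_k)-2\mathbb E\chi_Q\Big)_+\le\frac{\ln(1+\#\mathcal Q)}K=\frac{d^{O(1)}}K.$$

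By Jensen's inequality the same bound holds when the pool average is replaced by its conditional expectation given $W$.

With probability at least $d^{-a}$ over $W$, we have $\Pr(Y_u\in A_0,\ Y_{u+\alpha}\in A_1\mid W)\ge d^{-a}$. By Markov's inequality we can fix such a $W$ for which the maximum over $Q$ is also at most $d^{O(1)}/K$.

Define $\phi=(m\rho_u\mathbf 1_{A_0})*\varphi_\alpha$. This is the Gaussian smoothing of a function with values in $[0,1]$. It satisfies $\int\phi\le m$ and $\int_{A_1}\phi\ge md^{-a}$, and

$$\int_Q\phi\le2e^{-\gamma d}|Q|+d^{O(1)}\omega(v)\qquad\text{for all }Q\in\mathcal Q.\tag{11}$$

**Step 2: a level set of $\phi$ grows slowly.** Since $|A_1|\le m'$, points with $\phi\le d^{-a}m/(2m')$ contribute at most half of $\int_{A_1}\phi$. Hence there is an integer $i$ with

$$1\le i\le\ln\frac{m'}m+O(\ln d)\le\frac{(1-\zeta)\alpha d}{2v}+O(\ln d)\tag{12}$$

for which $A=A_1\cap\{e^{-i}<\phi\le e^{1-i}\}$ has volume at least $me^i/d^{O(1)}$.

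At any point $y$, the vector $\sqrt\alpha\,\nabla\ln\phi(y)$ is the mean of a probability measure whose density with respect to the standard Gaussian is at most $1/\phi(y)$. The squared norm of the mean of a measure is at most twice its divergence from that Gaussian. Thus $\alpha|\nabla\ln\phi|^2\le2\ln(1/\phi)$, which says that $\sqrt{2\alpha\ln(1/\phi)}$ is 1-Lipschitz. For every $r>0$,

$$\ln\frac1\phi\le i+r\sqrt{\frac{2i}\alpha}+\frac{r^2}{2\alpha}\qquad\text{on }A^{+r}.\tag{13}$$

Take $r=\tau\sqrt d$. Using $\int\phi\le m$, equation 12 and the first part of equation 10,

$$|A^{+r}|\le d^{O(1)}|A|\exp\Big(r\sqrt{\frac{2i}\alpha}+\frac{r^2}{2\alpha}\Big)\le e^{\tau d/\sqrt w}|A|.$$

**Step 3: its simple part is too heavy.** Proposition 1 supplies a set $Q$. We have $i\le\alpha d/(2v)\le4\kappa d$, so equation 13 and the second part of equation 10 give $\phi\ge e^{-5\kappa d}$ on $A^{+2r}$. Hence

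$$\int_Q\phi\ge e^{-6\kappa d}\max\{|Q|,\omega(w)\}.$$

On the other hand, $\gamma\ge8\kappa$ and $\omega(v)/\omega(w)\le e^{-\zeta d/4}\le e^{-8\kappa d}$. Equation 11 therefore bounds the same integral by $d^{O(1)}e^{-8\kappa d}\max\{|Q|,\omega(w)\}$. This is a contradiction. □

We now chain the steps together to prove Theorem 1.

**Step 1: three comparisons along a path.** For fixed $0\le u<u'$, the random variables

$$\frac{\rho_{u'}(Y_{u'})}{\rho_u(Y_u)}\qquad\text{and}\qquad\frac{\rho_{u'}(Y_{u'})\,M_u(Y_u)}{M_{u'}(Y_{u'})\,\rho_u(Y_u)}$$

have mean at most one, as is seen by integrating them against $\rho_u(y)\varphi_{u'-u}(y'-y)$. Outside a rare event both are at most $e^{\sqrt d}$, so

$$V_{u'}\ge(1-o(1))V_u,\qquad g_{u'}\le g_u+o(1).\tag{14}$$

For $u>0$, let $P_{\mathcal K}=\frac1K\sum_k\varphi_u(\cdot-\theta_k)$ be the density of $Y_u$ given the pool. The ratio $\rho_u(Y_u)/P_{\mathcal K}(Y_u)$ also has mean at most one. In $P_{\mathcal K}(Y_u)$, the true task contributes at most $1/(K\omega(u/e))$. The contribution of the other tasks has conditional mean at most $M_u(Y_u)$ given $Y_u$. So outside a rare event,

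$$V_u\ge(1-o(1))\min\{u/e,\ \bar V_u\}.\tag{15}$$

**Step 2: some step would have to be slow.** We may assume $\varepsilon<t$. Put $t_0=\varepsilon/4$ and $\zeta=\varepsilon/(8t)$, and define $\gamma$ by $e^{-4\gamma}=H/(H+\varepsilon)$. Divide $[t_0,t]$ into a constant number of equal steps of length $\alpha\le\frac{t_0}4\min\{\gamma,\zeta/4\}$.

Suppose that equation 4 fails. Then $V_t<H$ and $\bar V_t>V_t+\varepsilon$, so $g_t\ge2\gamma$. By equations 14 and 15, outside a rare event every grid time $u$ then has $g_u\ge\gamma$ and $t_0/3\le V_u\le2H$.

If every step raised the width by at least $(1-2\zeta)\alpha$, we would have

$$V_t\ge V_{t_0}+(1-2\zeta)(t-t_0)\ge V_0+t-\varepsilon/2-o(1),$$

contrary to assumption. So some step has $V_{u+\alpha}<V_u+(1-2\zeta)\alpha$.

Let $v$ be $V_u$ rounded down to a multiple of $\zeta\alpha$. Then $v\ge t_0/4$, and the event of Lemma 3 occurs for $(u,v)$. The number of possible pairs $(u,v)$ is constant, so the failure of equation 4 is rare. □

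### A.3 A small store leaves no gain

We now work in the regime (5). Concentration of $|Y_t|^2$ shows that $\bar V_t=(\varrho+t(1-\varrho))e^{2\delta}+o(1)$ outside a rare event. We also have $V_t=\bar V_te^{-2g_t}$ and $V_0=\bar V_0e^{-2c}$. For fixed $t,\varepsilon>0$, Theorem 1 therefore gives, outside a rare event,

$$g_t\le\Gamma_t(c)_++\varepsilon,\qquad \Gamma_t(c)=-\frac12\ln\frac{\varrho e^{-2c}+te^{-2\delta}}{\varrho+t(1-\varrho)}.\tag{16}$$

Here $\Gamma_1=\Gamma$. This bound still allows a task with a small store to gain $\varepsilon d$ nats. The next lemma removes that possibility, and makes the error in Theorem 2 multiplicative.

**Lemma 4.** *Fix $c_1<c_0$. Uniformly over tests $\psi_W:\mathbb R^d\to[0,1]$,*

$$\mathbb E\big[\psi_W(Y_1);\ c\le c_1\big]\le\mathbb E\int\psi_WM_1+\text{negligible}.$$

*Proof.* Choose $t<1$ with $\Gamma_t(c_1)<0$. By equation 16 it suffices to prove the bound with the event $\{g_t\le\gamma\}$ in place of $\{c\le c_1\}$, for one constant $\gamma>0$.

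**Step 1: the last noise removes high degrees.** Let $\lambda=\sqrt{(s+t)/(s+1)}$ be the correlation of $Y_t$ and $Y_1$. Let $D$ be the largest integer with $\lambda^D\ge e^{-2\gamma d}$.

Put $\psi'=\psi_W*\varphi_{1-t}$, and let $P$ be its projection in $L^2(M_t)$ on polynomials of degree at most $D$. Conditional expectation multiplies the norm of the Hermite component of degree $j$ by $\lambda^j$. Hence $\|\psi'-P\|\le e^{-2\gamma d}$ and $\|P\|\le1$.

Let $G=\{|y|^2\le2(s+t)d\}$, and let $[P]$ denote $P$ clipped to $[0,1]$ and multiplied by $\mathbf 1_G$. On $\{g_t\le\gamma\}$ we have $\rho_t\le e^{\gamma d}M_t$. Therefore

$$\mathbb E[\psi_W(Y_1);\ g_t\le\gamma]\le\mathbb E\int[P]\rho_t+e^{-\gamma d}+\Pr(Y_t\notin G),$$

while

$$\int[P]M_t\le\int\psi_WM_1+e^{-2\gamma d}.$$

It remains to bound $\mathbb E\int[P](\rho_t-M_t)$.

**Step 2: the pool is uniform at low degrees.** The measure $\rho_t$ is the conditional expectation, given $W$, of the empirical measure of $K$ i.i.d. points with law $M_t$. These points are the tasks with independent noise added. Symmetrization, the contraction principle and Cauchy–Schwarz give

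$$\mathbb E\sup_{\deg P\le D,\ \|P\|\le1}\int[P](\rho_t-M_t)\le2\sqrt{\sup_G\Pi/K},$$

where $\Pi(y)$ is the sum of the squares of the orthonormal Hermite polynomials of degree at most $D$ at $y$.

By Mehler's formula, for $0<z<1$,

$$\Pi(y)\le z^{-D}(1-z^2)^{-d/2}\exp\Big(\frac z{1+z}\,\frac{|y|^2}{s+t}\Big).$$

Taking $z=\lambda^n$ gives

$$\sup_G\Pi\le e^{2n\gamma d}\Big(\frac{e^{4z}}{1-z^2}\Big)^{d/2}.$$

There are constants $n$ and $\kappa>0$ with $e^{4z}/(1-z^2)\le e^{-2\kappa}K^{2/d}$ for all large $d$:

- If $\varrho<1$, then $\lambda$ has a limit below one and $K^{2/d}$ has a limit above one, so any large $n$ will do.
- If $\varrho=1$, then $1-z^2\sim n(1-t)/(1+s)$ and $K^{2/d}\sim e^{-2\delta}(1+s)$, so again any large $n$ will do.

With $\gamma=\kappa/(4n)$ we obtain $\sup_G\Pi/K\le e^{-\kappa d/2}$. □

### A.4 Proof of Theorem 2

We first prove the upper bound, for any $W$ with $I(W;\mathcal K)\le B$. Fix $c_1\in(0,c_0)$ and $\varepsilon>0$. Put $p=\Pr(c>c_1)$ and $f=\rho_1/M_1$, so that $I(W;Y_1)=\mathbb E\ln f(Y_1)$.

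**Step 1: rare events do not matter.** The variable $f(Y_1)$ is the product of $\rho_1(Y_1)/\varphi_1(Y_1-\theta)$, which has mean at most one, and the Gaussian likelihood ratio $\varphi_1(Y_1-\theta)/M_1(Y_1)$. Since $s\le e^d$, it follows that $\mathbb E(\ln_+f(Y_1))^2=d^{O(1)}$. By Cauchy–Schwarz, a rare event contributes negligibly to $\mathbb E\ln_+f(Y_1)$.

**Step 2: tasks with a small store.** Lemma 4 with $\psi_W=\mathbf 1\{f>1\}$ gives

$$\mathbb E\int(f-1)_+M_1\le p+\text{negligible}.\tag{17}$$

Apply the lemma again with $\psi_W=\min\{1,d^{-2}\ln_+f\}$. The event $\ln f(Y_1)>d^2$ is rare by equation 16, and $\ln_+f\le(f-1)_+$. Therefore

$$\mathbb E[\ln_+f(Y_1);\ c\le c_1]\le p+\text{negligible}.\tag{18}$$

**Step 3: the budget.** The log-sum inequality gives $d\,\mathbb E[c;\ c\le c_1]\ge(1-p)\ln(1-p)\ge-p$. Put $b'=\mathbb E[c;\ c>c_1]$. Equation 1 gives $b'\le b+p/d$, and clearly $p\le b'/c_1$. Thus

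$$b'\le(1+o(1))b,\qquad p\le\min\{1,\ 2b/c_1\}=O(\hat\Gamma(b)).\tag{19}$$

**Step 4: the upper bound.** By equations 16 and 18,

$$\frac1dI(W;Y_1)\le\mathbb E[\Gamma(c)_+;\ c>c_1]+(\varepsilon+1/d)\,p+\text{negligible}.\tag{20}$$

The function $\hat\Gamma$ is concave and increasing, vanishes at zero, and dominates $\Gamma_+$ on $[0,\infty)$. By Jensen's inequality the first term is at most $\hat\Gamma(b')\le(1+o(1))\hat\Gamma(b)$. The second is $O(\varepsilon)\hat\Gamma(b)$ by equation 19. The third is $o(\hat\Gamma(b))$ because $b\ge d^{-2}$. Letting $\varepsilon\to0$ and using equation 2 proves the upper bound.

For the lower bound we use the following covering result.

**Lemma 5** (Rogers, 1963)**.** *For $R>r$, a ball of radius $R$ in $\mathbb R^d$ can be covered by $O(d^{5/2})(R/r)^d$ balls of radius $r$.*

**Step 5: a table of tasks.** Fix a constant $a>c_0$ and an integer $k\le K$ with $q:=k/K\ge d^{-3}$. Put $v=sK^{-2/d}e^{-2a}$, which is less than $s$ and tends to $\varrho e^{2\delta-2a}$.

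Call a task *typical* if $\big||\theta|^2/(sd)-1\big|\le d^{-1/4}$. This has probability $1-o(1)$. By Lemma 5, the typical tasks are covered by $N=Ke^{ad+o(d)}$ balls of radius $\sqrt{vd}$, chosen before the pool is drawn.

Let $W$ be the multiset of the centres nearest to $\theta_1,\dots,\theta_k$. The logarithm of the number of its possible values is at most

$$\ln\binom{N+k}k\le k\ln\frac{e(N+k)}k=k\,\big(ad+o(d)\big).$$

Predict with

$$q_W=\Big(1-\frac q2\Big)M_1+\frac1{2K}\sum_{u\in W}\varphi_{1+v}(\cdot-u).$$

On a typical stored task, keep only the term of its own centre. The expected log-ratio to $M_1$ is then at least

$$\Lambda-\ln K-\frac d2\ln(1+v)-o(d)=d\,\Gamma(a)-o(d).$$

On every other task the log-ratio is at least $\ln(1-q/2)\ge-q$. The saving is therefore at least $qd\,(\Gamma(a)-o(1))$.

If $b\le c_*$, take $a=c_*$ and $k=\lfloor(1-\varepsilon)Kb/c_*\rfloor$. If $b>c_*$, pass to a subsequence along which $b\to b_\infty\in[c_*,\infty]$, and take $k=K$ and $a=(1-\varepsilon)\min\{b_\infty,1/\varepsilon\}$. In both cases the table fits the budget for large $d$. Letting $\varepsilon\to0$ proves the lower bound. □

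### A.5 Proofs of the corollaries

**Corollary 1.** Take $c_1=c_0/2$. The saving is $(1-o(1))\beta bd$, and $\Gamma(c)_+\le\beta c$ for $c>0$. Equations 19 and 20, with $\varepsilon\to0$, then force

$$b'=(1+o(1))b,\qquad \mathbb E[\beta c-\Gamma(c)_+;\ c>c_1]=o(b).$$

For each $\varepsilon>0$, the function $\beta c-\Gamma(c)_+$ exceeds a positive multiple of $c$ on $\{c>c_1,\ |c-c_*|>\varepsilon\}$. This event therefore contributes $o(b)$ to both $b'$ and $p$. So $p=(1+o(1))b/c_*$, and $c\to c_*$ in probability given $c>c_1$. The expected number of tasks held is $pK$. The last claim is equation 18, since $p=O(b)=o(S)$. □

**Corollary 2.** The first claim is Theorem 2 with $B/K$ constant, together with the monotonicity of $S$ in $B$.

For given weights, the largest advantage is the left side of equation 17. By equation 19 and $p\le b'/c_1$, it is at most $b/c_1+o(1)$ for every $c_1<c_0$.

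For the matching test, use the table with $a=c_0+\varepsilon$ and $q\to\min\{1,\ b/(c_0+2\varepsilon)\}$. Accept when $q_W/M_1>e^{\sqrt d}$. By Markov's inequality, a context from a new task is accepted with probability at most $e^{-\sqrt d}$. On a stored task, Gaussian concentration makes the log-ratio at least $d\,\Gamma(a)-o(d)$ with probability $1-o(1)$, so its context is accepted. Let $\varepsilon\to0$. □

**Corollary 3(a).** Given the $T\times d$ design matrix $\mathbf A$, a sufficient statistic is $\theta+\mathcal N(0,\sigma^2(\mathbf A^\top\mathbf A)^{-1})$. Except with probability $2e^{-d/2}$, every singular value of $\mathbf A$ lies within $2\sqrt d$ of $\sqrt T$ (Davidson & Szarek, 2001).

On that event, data processing places the information between $W$ and the context between its values for mean estimation with $s_\pm=(\sqrt T\pm2\sqrt d)^2/\sigma^2$, for every $W$. Off that event the information is at most $\frac d2\ln(1+\|\mathbf A\|_{\rm op}^2/\sigma^2)$, which contributes negligibly.

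The same comparison shows that the toll is $\frac d2\ln(T/\sigma^2)+o(d)$. Both $s_+$ and $s_-$ therefore satisfy (5) with the same $\delta$ and with $\varrho=1$, and Theorem 2 applies to both. □

**Corollary 3(b).** Let $\hat\theta_k$ be the posterior mean of task $k$ given its training contexts. These vectors are i.i.d. $\mathcal N\big(0,\frac{ns^2}{1+ns}I\big)$. Given all the training data, a fresh context from task $k$ has law $\mathcal N\big(\hat\theta_k,(1+\frac s{1+ns})I\big)$.

The weights are thus a randomized function of the pool $(\hat\theta_k)$, and they are independent of the fresh context given that pool. This is the setting of Theorem 2 with signal-to-noise ratio $s'=ns^2/(1+(n+1)s)$. Finally,

$$1+s'=\frac{(1+s)(1+ns)}{1+(n+1)s},$$

which gives the stated toll. □
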